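# Condensation of standard temporal Katz centrality on spatial networks with random failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal Katz centrality scores the edges of an evolving network by counting time-respecting walks. On spatial networks, its standard version has been observed to react globally to local failures. This observation motivated the failure-aware model of Bergermann, Gravili, Simoncini and Stoll. We prove that such a reaction occurs on every two-dimensional network with random failures, in the following sense.

Take any connected network drawn in the plane with bounded edge lengths and bounded density. Close each edge in each time layer independently with probability $p\in(0,1/2]$. For every $\varepsilon>0$ there is a number $k$, independent of the size and shape of the network, with this property: over a sufficiently long horizon, in all but a fraction $\varepsilon$ of the layers, some $k$ edges carry a share $1-\varepsilon$ of the first-layer centrality of every edge. Consequently, closing a bounded number of suitable edges for $O(\log(2/\varepsilon))$ layers multiplies all these centralities by at most $\varepsilon$. We also show that the growth rate of the centralities falls short of that of their expectations by at least $e^{-C/p}$, uniformly over these networks. On edge-transitive expanders with small $p$, condensation fails.

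## 1. Introduction

Walk-based centralities are a basic tool for ranking the parts of a network. Their standard extension to evolving networks multiplies the Katz resolvents of successive snapshots [14], or equivalently inverts a block bidiagonal supra-adjacency matrix [13]. Edge-based versions use the line graph [3]. For a single snapshot, the effect of removing nodes or edges can be described by counting the lost walks [2].

Bergermann, Gravili, Simoncini and Stoll [8] report that the temporal case behaves differently. In their example, one closed road changes standard temporal centralities throughout a cycling network. They introduce a failure-aware model to avoid this, and analyze the decay of its inverse. They do not analyze the sensitivity of the standard model. How severe is it, does it persist on large networks with rare failures, and is it caused by spatial structure?

We answer these questions for independent random failures. The walks counted by the standard model then form a *directed polymer*. For the classical polymer on $\mathbb Z^2$, any amount of disorder localizes the endpoint of the path [9, 11]. It also lowers the growth rate strictly below that of the mean [18], and the size of this gap is known [7]. Junk and Lacoin treat general translation-invariant walks [16]. On irregular graphs, Cosco, Seroussi and Zeitouni [12] show that recurrence alone does not determine the phase.

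A failure in the middle of the time horizon requires localization at *intermediate* times, which is a more delicate property than endpoint localization. The closest results known to us concern Gaussian disorder, under a condition on the derivative of the free energy [6, 10]. We know of no earlier result for Bernoulli failures on arbitrary two-dimensional geometry.

### 1.1 Contributions

Throughout, failures are independent across edges and layers, with probability $p\in(0,1/2]$.

- We prove that, over long horizons, almost all of the centrality passes through boundedly many edges in almost every layer (Theorem 3.1). This holds on every connected network drawn in the plane with bounded edge lengths and density. We assume no symmetry, planarity or heat kernel estimate.
- We deduce that, on these networks, a suitable closure of bounded size and duration removes almost all first-layer centrality of every edge (Corollary 3.2).
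- We prove a gap of at least $e^{-C/p}$ between the typical and the mean growth rate, uniformly over these networks (Theorem 3.3).
- We show that condensation fails on edge-transitive expanders when $p$ is small (Proposition 5.1).

### 1.2 Notation

Inequalities between vectors or matrices are entrywise. We write $\mathbf 1$ for the vector of ones, $e_x$ for a coordinate vector, and $\Pi_S$ for the coordinate projection onto a set $S$. The spectral radius is $\rho(\cdot)$, and $\|\cdot\|$ is the Euclidean or spectral norm. Except in Section 5, constants $C,C_0,C_1,\dots$ are positive and depend only on the parameters $c_\alpha$ and $\beta$ below. The value of $C$ may change from line to line.

## 2. Models for spatial networks with random failures

### 2.1 Edge-based networks

**Definition 2.1.** A connected simple undirected network with $N\ge2$ edges is *$\beta$-spatial* if it can be drawn in $\mathbb R^2$ with straight edges of length at most $1$, so that every closed unit disc contains at most $\beta$ edge midpoints. Edges may cross.

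Letters $x,y$ denote edges, $z_x$ is the midpoint of $x$, and $d$ is the distance in the line graph. Let $\widetilde A$ be the adjacency matrix of the line graph. Fix $c_\alpha\in(0,1)$, and put $\alpha=c_\alpha/\rho(\widetilde A)$ and $A=\alpha\widetilde A$. Then
$$
|z_x-z_y|\le d(x,y),\qquad \#\{y:|z_x-z_y|\le r\}\le C(1+r)^2,\qquad \alpha\ge c_\alpha/\beta,\qquad \|A\|\le c_\alpha. \tag{2.1}
$$
By Cauchy–Schwarz, $\|A^r\|_\infty\le C(1+r)c_\alpha^r$. With $e^{\sigma}=c_\alpha^{-1/2}$, there is therefore a constant $\kappa=\kappa(c_\alpha,\beta)$ such that
$$
\sum_{r\ge0}e^{\sigma r}\|A^r\|_\infty\le\kappa. \tag{2.2}
$$

Our proofs for spatial networks use only (2.1) and connectivity. They therefore also apply to any connected set $B$ of at least two edges, with the matrix $A_{BB}$ and its own path metric. A superscript $B$ marks the quantities of this subsystem.

### 2.2 The standard temporal multiplex model

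For $\ell\in\mathbb Z$, let $D_\ell$ be diagonal. All diagonal entries are independent, equal to $0$ (closed) with probability $p$ and to $1$ (open) otherwise. Set
$$
A_\ell=D_\ell AD_\ell,\qquad K_\ell=(I-A_\ell)^{-1},\qquad K_*=(I-A)^{-1},\qquad Z_s=K_1\cdots K_s .
$$
Each $K_\ell$ is symmetric positive definite, and $I\le K_\ell\le K_*$. From (2.2),
$$
\|K_\ell\|\le\kappa,\qquad \sum_yZ_s(x,y)e^{\sigma d(x,y)}\le\kappa^s. \tag{2.3}
$$

The standard supra-adjacency matrix has $A_1,\dots,A_L$ on its block diagonal and identities on its block superdiagonal [8, 13]. Its Katz vector has the blocks
$$
\mathbf c_i=\sum_{j=i}^LK_i\cdots K_j\mathbf 1,\qquad i=1,\dots,L .
$$
These count walks that take any number of steps in each layer, with weight $\alpha$ per step. A walk may wait on a closed edge. The part of $\mathbf c_1$ carried by a set $S$ at the end of layer $\ell$ is
$$
\mathbf c_1^{\ell,S}=K_1\cdots K_\ell\,\Pi_S\,\mathbf c_{\ell+1}.
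$$

The typical and mean growth rates are $\gamma$ and $\log\lambda$, where
$$
\gamma=\lim_{L\to\infty}\frac1L\,\mathbb E\log\mathbf 1^\top Z_L\mathbf 1,\qquad \lambda=\rho(\bar K),\qquad \bar K=\mathbb EK_1 .
$$
The limit exists by subadditivity, and $0\le\gamma\le\log\lambda\le\log\kappa$.

## 3. Condensation of temporal Katz centrality

The following is our main result.

**Theorem 3.1.** *Let $0<p\le1/2$ and $0<\varepsilon<1$. There is an integer $k=k(c_\alpha,\beta,p,\varepsilon)$ such that the following holds almost surely on every $\beta$-spatial network. For all sufficiently large $L$, all but $\varepsilon L$ of the layers $\ell\le L$ have a set $S_\ell$ of at most $k$ edges with*
$$
\mathbf c_1^{\ell,S_\ell}(x)\ge(1-\varepsilon)\,\mathbf c_1(x)\qquad\text{for every edge }x .
$$

The required horizon $L$ depends on the network and on the realization. The number $k$ depends on neither.

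**Corollary 3.2.** *Let $0<p\le1/2$ and $0<\varepsilon<1$. There are integers $k=k(c_\alpha,\beta,p,\varepsilon)$ and $m\le C\log(2/\varepsilon)$ such that the following holds almost surely on every $\beta$-spatial network. For all sufficiently large $L$ and all but $\varepsilon L$ layers $\ell$, one can close at most $k$ edges during layers $\ell+1,\dots,\ell+m$ so that the new centrality satisfies $\mathbf c_1'\le\varepsilon\,\mathbf c_1$.*

Nothing similar happens within one snapshot. There, closing $k$ edges lowers the *sum* of all $N$ Katz centralities by at most $k\kappa^2$.

The role of two dimensions enters through the next theorem.

**Theorem 3.3.** *For $0<p\le1/2$, every $\beta$-spatial network, and every connected subsystem with at least two edges, satisfies*
$$
\gamma\le\log\lambda-\delta,\qquad\delta=e^{-C/p}.
$$

For the classical polymer on $\mathbb Z^2$, the gap is exponentially small in the inverse variance of the disorder [7]. Theorem 3.3 gives a lower bound of that form on all two-dimensional networks.

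*Sketch of the proof.* In the plane, the expected number of meetings of two independent walks diverges at least logarithmically. This forces a moment of order $61/60$ to grow. Every region whose mean growth rate is nearly maximal therefore contains an edge at which a very rare event supplies a noticeable part of the mean. Removing these events lowers the mean growth rate, and they are too rare to restore it. The full proof is in Appendix A.

**Remark 3.4.** Theorem 3.3 alone does not imply Theorem 3.1. A single hub can cause the gap, while typical walks spread out elsewhere. Section 4 excludes this by applying the gap in the places that the walks actually visit.

## 4. Structural properties of long products of resolvents

### 4.1 Stationary shares

The Hilbert distance between positive vectors $u,v$ is $\log\max_x(u(x)/v(x))-\log\min_x(u(x)/v(x))$. Each $K_\ell$ is nonexpansive for this distance. By Birkhoff's theorem, the positive matrix $K_*$ maps the nonnegative cone to a set of finite diameter and is a strict contraction.

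A layer is intact with probability $(1-p)^N>0$. Hence, almost surely, the cones
$$
K_\ell K_{\ell-1}\cdots K_{\ell-i+1}\mathbb R_+^N\qquad\text{and}\qquad K_{\ell+1}\cdots K_{\ell+i}\mathbb R_+^N \tag{4.1}
$$
shrink to rays as $i\to\infty$. Let $a_\ell$ and $b_\ell$ be the positive probability vectors spanning these rays. Define
$$
\mu_\ell(x)=\frac{a_\ell(x)b_\ell(x)}{a_\ell^\top b_\ell},\qquad \mu=\mu_0,\qquad \pi=\mathbb E\mu .
$$
The sequence $(a_\ell,b_\ell,K_\ell)$ is stationary and ergodic.

**Lemma 4.1.** *Fix a network, $\varepsilon\in(0,1)$ and $m\ge0$. Almost surely, for all large $L$, all but $\varepsilon L$ layers $\ell$ have these properties:*

1. *$\sum_{j\le\ell+m}K_1\cdots K_j\mathbf 1\le\varepsilon\,\mathbf c_1$.*
2. *Every row of $K_1\cdots K_\ell$ is within Hilbert distance $\varepsilon$ of $a_\ell$.*
3. *The vector $\mathbf c_{\ell+m+1}$ is within Hilbert distance $\varepsilon$ of $b_{\ell+m}$.*

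*For $m=0$, these properties imply, for all $x$ and $S$,*
$$
(1-\varepsilon)e^{-2\varepsilon}\mu_\ell(S)\le\mathbf c_1^{\ell,S}(x)/\mathbf c_1(x)\le e^{2\varepsilon}\mu_\ell(S).
$$

*Proof.* Choose $i$ so that each cone in (4.1) has diameter at most $\varepsilon/2$ with probability at least $1-\varepsilon/8$. By the ergodic theorem, the first cone at $\ell$ and the second at $\ell+m$ are this narrow for all but $\varepsilon L/2$ layers. Discard also the layers $\ell<i$ and $\ell>(1-\varepsilon/4)L$. Property 2 holds for the remaining layers.

The number of intact layers between $\ell+m+i$ and $L$ grows linearly in $L$, uniformly over these $\ell$. We have $K_j\mathbf 1\ge\mathbf 1$ and $K_*\mathbf 1\ge(1+\alpha)\mathbf 1$. Thus, in the sums defining $\mathbf c_1$ and $\mathbf c_{\ell+m+1}$, the terms with $j\le\ell+m+i$ are exponentially small relative to the last term. This gives property 1. It also gives property 3, because the other terms of $\mathbf c_{\ell+m+1}$ lie in the second cone.

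The final assertion follows from $\mathbf c_1=\sum_{j\le\ell}K_1\cdots K_j\mathbf 1+K_1\cdots K_\ell\mathbf c_{\ell+1}$. ∎

### 4.2 Inserting fresh layers

Inserting independent layers into a history produces a longer history of the same kind. This gives a cavity inequality, in the spirit of [1].

**Lemma 4.2.** *For every $s\ge1$, with $Z_s$ taken independent of $\mu$,*
$$
s\gamma\ge\mathbb E\log\sum_x\mu(x)Z_s(x,x).
$$

*Proof.* Put $F_L=\mathbb E\log\mathbf 1^\top Z_L\mathbf 1$ and $\ell=\lfloor L/2\rfloor$. Let $u=K_\ell\cdots K_1\mathbf 1$ and $v=K_{\ell+1}\cdots K_L\mathbf 1$. If $Z_s'$ is an independent copy of $Z_s$, then
$$
F_{L+s}-F_L=\mathbb E\log\frac{u^\top Z_s'v}{u^\top v}\ge\mathbb E\log\sum_x\frac{u(x)v(x)}{u^\top v}Z_s'(x,x).
$$
The weights on the right converge in law to $\mu$, and $1\le Z_s'(x,x)\le\kappa^s$. The Cesàro means of the left side converge to $s\gamma$. ∎

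### 4.3 Local growth rates

The next result says that typical walks visit only places where the rate $\gamma$ can nearly be attained locally. Write $B(x)=\{y:d(x,y)\le R\}$.

**Proposition 4.3.** *For every $\varepsilon_1>0$ there are $R_0$ and $s_0$, depending only on $c_\alpha,\beta,\varepsilon_1$, with the following property. For every $\beta$-spatial network and $0<p\le1/2$, there are a radius $1\le R\le R_0$ and deterministic numbers $\Gamma(x)$ such that*
$$
\mathbb E\log Z_s^{B(x)}(x,x)\ge s\,\Gamma(x)\qquad\text{for all }x\text{ and }s\ge s_0, \tag{4.2}
$$
$$
\gamma\le\sum_x\pi(x)\Gamma(x)+\varepsilon_1. \tag{4.3}
$$

*Sketch of the proof.* Discard the few time blocks in which a walk takes very many steps within one layer. On the other blocks, logarithms of walk counts concentrate. A good route can then be traveled back and forth, because the layers are symmetric. The full proof is in Appendix B.

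Letting $s\to\infty$ in (4.2) gives $\Gamma(x)\le\gamma^{B(x)}\le\gamma$.

### 4.4 Proof of Theorem 3.1

By Lemma 4.1 and the ergodic theorem, it suffices to prove the following for every $\varepsilon\in(0,1)$. For some $k=k(c_\alpha,\beta,p,\varepsilon)$, the set $S=\{x:\mu(x)>1/k\}$, which has fewer than $k$ elements, satisfies
$$
\mathbb P\big(\mu(S)\le1-\varepsilon\big)\le\varepsilon. \tag{4.4}
$$

Take $\delta$ from Theorem 3.3, and apply Proposition 4.3 with $\varepsilon_1=\delta\varepsilon^2/8$. Let $\mathcal C=\{x:\Gamma(x)<\gamma-\delta/2\}$. Since $\Gamma\le\gamma$, inequality (4.3) gives $\pi(\mathcal C)\le2\varepsilon_1/\delta$. Hence
$$
\mathbb P\big(\mu(\mathcal C)\ge\varepsilon/2\big)\le\varepsilon/2. \tag{4.5}
$$

For $x\notin\mathcal C$, Theorem 3.3 applied to $B=B(x)$ gives $\log\lambda^B\ge\gamma+\delta/2$. Let $\psi$ be the unit Perron vector of $\bar K^B$. For neighboring edges $y,y'$, the eigenvalue equation gives $\psi(y)\ge\alpha\psi(y')/(4\kappa)$. Therefore $\psi(x)\ge e^{-CR}$. Since $\bar K^B$ is positive definite,
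$$
\mathbb EZ_s^{B}(x,x)\ge\psi(x)^2(\lambda^B)^s\ge e^{-CR_0}e^{s(\gamma+\delta/2)}. \tag{4.6}
$$

Let $\nu$ be the restriction of $\mu$ to the complement of $S\cup\mathcal C$, and let $\mathcal D$ be the event that $\nu$ has mass at least $\varepsilon/2$. With layers independent of $\mu$, define
$$
G=\log\sum_x\mu(x)Z_s(x,x)\ge0,\qquad V=\sum_x\nu(x)Z_s^{B(x)}(x,x)\le e^G .
$$
By (4.6), we can fix $s\ge s_0$, independently of the network, so that $\mathbb E[V\mid\mu]\ge2e^{s(\gamma+\delta/3)}$ on $\mathcal D$.

Given $\mu$, two summands of $V$ are independent when their centers are more than $2R$ apart. As $\nu\le1/k$,
$$
\operatorname{Var}(V\mid\mu)\le CR_0^2\kappa^{2s}/k .
$$
Chebyshev's inequality and $\gamma\le\log\kappa$ now let us choose $k$, again independently of the network, so that
$$
\mathbb E[G\mid\mu]\ge s(\gamma+\delta/4)\qquad\text{on }\mathcal D .
$$

For every $\mu$, concavity of the logarithm and (4.2) give $\mathbb E[G\mid\mu]\ge s\sum_x\mu(x)\Gamma(x)$. This last expression is at most $s\gamma$. Combining the two lower bounds with Lemma 4.2 yields
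$$
\gamma\ge\sum_x\pi(x)\Gamma(x)+\frac\delta4\,\mathbb P(\mathcal D).
$$
By (4.3), $\mathbb P(\mathcal D)\le4\varepsilon_1/\delta\le\varepsilon/2$. Together with (4.5), this proves (4.4). ∎

### 4.5 Proof of Corollary 3.2

Apply Theorem 3.1 and Lemma 4.1 with $\varepsilon'=\varepsilon/5$. Close $S=S_\ell$ in layers $\ell+1,\dots,\ell+m$. A walk that is in $S$ at the end of layer $\ell$ must then wait there. Therefore
$$
\mathbf c_1'\le\sum_{j\le\ell+m}K_1\cdots K_j\mathbf 1+K_1\cdots K_\ell\,\Pi_{S^c}\mathbf c_{\ell+1}+K_1\cdots K_\ell\,\mathbf c_{\ell+m+1}.
$$
The first two terms are each at most $\varepsilon'\mathbf c_1$. By Lemma 4.1, the third is at most $e^{2\varepsilon'}\Xi_\ell\,\mathbf c_1$, where
$$
\Xi_\ell=\frac{a_\ell^\top b_{\ell+m}}{a_\ell^\top K_{\ell+1}\cdots K_{\ell+m}b_{\ell+m}}\le\sum_x\frac{a_\ell(x)b_{\ell+m}(x)}{a_\ell^\top b_{\ell+m}}\prod_{j=1}^m\frac1{K_{\ell+j}(x,x)} .
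$$
The inequality keeps only diagonal entries and then uses convexity of $t\mapsto1/t$.

The vectors $a_\ell$ and $b_{\ell+m}$ are independent of the $m$ layers between them. Each diagonal entry is at least $1+\alpha^2$ with probability at least $1/4$. Thus $\mathbb E\Xi_\ell\le(1-\alpha^2/8)^m\le\varepsilon'^2$ for a suitable $m\le C\log(2/\varepsilon)$.

By Markov's inequality and the ergodic theorem, $\Xi_\ell\le\varepsilon'$ for all but $2\varepsilon'L$ layers. So $\mathbf c_1'\le5\varepsilon'\mathbf c_1$ for all but $4\varepsilon'L$ layers. ∎

## 5. Comparison with expanders

Expanders have logarithmic diameter, like small-world networks. The definitions of Section 2.2 and Section 4.1 apply to them unchanged. Edge-transitive expander families of bounded degree exist [17].

**Proposition 5.1.** *Consider a connected edge-transitive network whose line graph has second largest eigenvalue at most $(1-g)\rho(\widetilde A)$, with $g>0$. There is $p_0=p_0(c_\alpha,g)>0$ such that, for $p\le p_0$, with probability at least $1/2$,*
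$$
\mu(S)\le8\sqrt{|S|/N}\qquad\text{for all }S .
$$

By Lemma 4.1, the conclusion of Theorem 3.1 therefore fails for such families when $p\le p_0$ and $\varepsilon$ is small.

*Proof.* Put $\kappa_0=1/(1-c_\alpha)$. By transitivity, $K_*\mathbf 1=\kappa_0\mathbf 1$ and $\bar K\mathbf 1=\lambda\mathbf 1$. Off the diagonal, $\bar K\ge A/4$. Comparing the two weighted Laplacians shows that
$$
\|\bar Kv\|\le(1-g')\lambda\|v\|\quad\text{for }v\perp\mathbf 1,\qquad g'=c_\alpha g/(4\kappa_0).
$$

Fix a probability vector $a$. Set $\xi=(K_1-\bar K)a$ and $w=\mathbf 1^\top K_1a\ge1$, so that $\mathbb Ew=\lambda$. Opening an edge $x$ increases $K_1$ by at most $K_*e_xe_x^\top K_*$. The Efron–Stein inequality gives
$$
\mathbb E\|\xi\|^2\le p\kappa_0^4\|a\|^2,\qquad\operatorname{Var}w\le p\kappa_0^4 .
$$
In particular, $(\mathbb E(\lambda/w)^2)^{1/2}\le1+\kappa_0^2\sqrt p$.

Write $a^\perp=a-\mathbf 1/N$. The next vector $a'=K_1a/w$ satisfies $\|a'^\perp\|\le(1-g')(\lambda/w)\|a^\perp\|+\|\xi\|$. Apply this with $a=a_0$, and put $v_*^2=\mathbb E\|a_0^\perp\|^2$. By stationarity and Minkowski's inequality,
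$$
v_*\le(1-g')(1+\kappa_0^2\sqrt p)\,v_*+\kappa_0^2\sqrt p\,(v_*+N^{-1/2}).
$$
For small $p$, this yields $v_*^2\le1/(8N)$.

The vectors $a_0,b_0$ are independent and identically distributed. Hence $\mathbb E|a_0^\top b_0-1/N|\le v_*^2$, and $a_0^\top b_0\ge1/(2N)$ with probability at least $3/4$. By transitivity, $\mathbb E\sum_xa_0(x)^2b_0(x)^2\le4/N^3$. This sum is therefore at most $16/N^3$ with probability at least $3/4$. Cauchy–Schwarz completes the proof. ∎

## 6. Conclusions

On every two-dimensional network of bounded edge length and density, independent failures at any fixed rate $p\in(0,1/2]$ make standard temporal Katz centrality depend on a bounded number of edges in most layers of a long history. This gives a rigorous form to the drawback reported in [8]. The comparison with expanders shows that the geometry matters.

The results have three limits. First, the value of $k$ given by the proof is very large. Second, Lemma 4.2 uses independence between layers, so failures that persist for random durations are not covered. Third, a closure in a late layer rescales the entries of $\mathbf c_1$ almost uniformly. Our results thus concern centrality values and the routes that produce them, and make no claim about the ranking within the first layer.

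## Appendix A. Proof of Theorem 3.3

Several ideas here have predecessors. Quadratic forms built from a Green function appear in [9]. Moments slightly above one are linked to exponential decay in [15], and fractional moments are used in [18]. Lemma A.1 is a form of uniform convexity, cf. [5], and the displacement bound in Step 2 is Ball's Markov type argument [4]. All the estimates needed are proved below.

**Lemma A.1.** *Let $\|v\|_g^2=v^\top gv$, where $g$ is positive semidefinite with nonnegative entries. Let $V\ge0$ be a vector-valued nondecreasing function of finitely many independent variables $\omega_i\in\{0,1\}$, with $\mathbb P(\omega_i=0)=p\le1/2$. Put $\partial_iV=V|_{\omega_i=1}-V|_{\omega_i=0}$. For $1<q\le2$,*
$$
\big(\mathbb E\|V\|_g^q\big)^{2/q}\ge\|\mathbb EV\|_g^2+\frac{(q-1)p}{8}\sum_i\|\mathbb E\,\partial_iV\|_g^2 .
$$

*Proof.* The second derivative of $\|\cdot\|_g^q$ at $v$ in direction $\xi$ is at least $q(q-1)\|v\|_g^{q-2}\|\xi\|_g^2$. If $\|\xi\|_g\le\|v\|_g$, then $\|v+\xi\|_g^q$ therefore exceeds its linearization at $v$ by at least $\frac{q-1}4\|v\|_g^{q-2}\|\xi\|_g^2$.

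Let $V_i=\mathbb E[V\mid\omega_1,\dots,\omega_i]$ and $\Delta_i=\partial_iV_i\ge0$. The increment $V_i-V_{i-1}$ equals $p\Delta_i$ or $-(1-p)\Delta_i$. Since $(1-p)\Delta_i\le V_{i-1}$ and $g$ has nonnegative entries, its seminorm is at most $\|V_{i-1}\|_g$. With $m=\mathbb E\|V\|_g^q$, summation over $i$ gives
$$
m\ge\|\mathbb EV\|_g^q+\frac{(q-1)p}8\sum_i\mathbb E\big[\|V_{i-1}\|_g^{q-2}\|\Delta_i\|_g^2\big].
$$
The bracket is read as zero when $\|V_{i-1}\|_g=0$.

By Jensen's inequality, $\mathbb E\|V_{i-1}\|_g^{2-q}\le m^{(2-q)/q}$. By Cauchy–Schwarz, the $i$th expectation is then at least $\|\mathbb E\Delta_i\|_g^2\,m^{-(2-q)/q}$. Multiply by $m^{(2-q)/q}\ge\|\mathbb EV\|_g^{2-q}$, and use $\mathbb E\Delta_i=\mathbb E\,\partial_iV$. ∎

Fix a large constant $C_0$, and put
$$
q=\tfrac{61}{60},\qquad T=\lceil e^{C_0/p}\rceil,\qquad t=T^2,\qquad u=t^{60},\qquad r=1-1/T .
$$
Call an edge $x$ *exceptional* if some event $\mathcal E_x$, determined by layers $1,\dots,2t$, satisfies
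$$
\mathbb P(\mathcal E_x)\le t^{-114},\qquad\mathbb E\big[Z_{2t}(x,x);\mathcal E_x\big]\ge t^{-14}\lambda^{2t}. \tag{A.1}
$$

**Lemma A.2.** *If $C_0$ is large enough, every set $U$ with $\rho(\bar K_{UU})\ge(1-1/t)\lambda$ contains an exceptional edge.*

*Proof.* **Step 1: Restriction to a square.** Partition the plane by a uniformly shifted square grid of side $C_1t$. It separates $z_x$ from $z_y$ with probability at most $2d(x,y)/(C_1t)$. By (2.2), the matrices with entries $K_*(x,y)d(x,y)$ and $K_*(x,y)d(x,y)^2$ have norm at most $C$.

For large $C_1$, deleting the entries between different squares therefore lowers the Rayleigh quotient of the Perron vector of $\bar K_{UU}$ by at most $1/t$ on average. Recall that $\lambda\ge1$. Replacing $U$ by its intersection with one square, we may assume
$$
n=|U|\le Ct^2,\qquad\lambda_U=\rho(\bar K_{UU})\ge(1-2/t)\lambda .
$$
Put $M_\ell=(K_\ell)_{UU}/\lambda_U$ and $P=\mathbb EM_1$. Then $P$ is positive definite with norm $1$, and $1\le\lambda_U\le\kappa$. Choose a unit vector $\psi\ge0$ with $P\psi=\psi$.

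**Step 2: Counting meetings.** The numbers $\nu_j(x,y)=\psi(x)P^j(x,y)\psi(y)$ form a probability distribution with both marginals $\psi^2$. Let $\zeta_1,\zeta_2$ be the two coordinates of $x\mapsto\psi(x)z_x$. Since $j(I-P)-(I-P^j)$ is positive semidefinite,
$$
\sum_{x,y}\nu_j(x,y)|z_x-z_y|^2=2\sum_{i=1}^2\zeta_i^\top(I-P^j)\zeta_i\le j\sum_{x,y}\nu_1(x,y)|z_x-z_y|^2\le C_2j .
$$

Let $U_0=\{x:\psi(x)^2\ge1/(8n)\}$. Its complement has $\psi^2$-mass at most $1/8$. The pairs in $U_0\times U_0$ with $|z_x-z_y|^2\le4C_2j$ thus have $\nu_j$-mass at least $1/2$. By (2.1), the sum of $\psi(x)\psi(y)$ over these pairs is at most $Cj$. Cauchy–Schwarz gives
$$
\sum_{x,y\in U_0}\psi(x)\psi(y)P^j(x,y)^2\ge\frac1{Cj}\qquad(j\ge1).
$$
Here $P^j(x,y)^2$ is the square of an entry. It follows that the matrix $Q(x,y)=\sum_{j\ge0}r^jP^j(x,y)^2$, indexed by $U_0$, has $\rho(Q)\ge C^{-1}\log T$.

Let $h\ge0$ be a Perron vector of $Q$ with maximum entry $1$, extended by zero to $U$. Define
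$$
g=\sum_{j\ge0}r^jP^j\operatorname{diag}(h)P^j .
$$
Then $g(x,x)\ge\rho(Q)h(x)$ for all $x\in U$, and $rPgP=g-\operatorname{diag}(h)$. For $v\ge0$, we also have
$$
\|\psi\|_g^2\ge\frac1{8n},\qquad\|v\|_g^2\le T\|v\|^2,\qquad\|v\|_g^2\le8nT(\psi^\top v)^2. \tag{A.2}
$$
The last bound uses $\sum_{x\in U_0}(P^jv)(x)\le\sqrt{8n}\,\psi^\top P^jv=\sqrt{8n}\,\psi^\top v$.

**Step 3: Growth of a moment.** If $x$ is closed, $K_1(x,x)=1$. If $x$ and a given neighbor are open, $K_1(x,x)\ge1+\alpha^2$. Thus, for $v\ge0$ and $x\in U$,
$$
\mathbb E\,\partial_x(M_1v)\ge\frac{\alpha^2}{2\kappa}v(x)e_x .
$$
Lemma A.1 now gives
$$
\big(\mathbb E\|M_1v\|_g^q\big)^{2/q}\ge r^{-1}\|v\|_g^2+\big(C^{-1}p\log T-r^{-1}\big)\sum_xh(x)v(x)^2\ge r^{-1}\|v\|_g^2,
$$
provided $C_0$ is large. Put $W_s=M_s\cdots M_1\psi$. We have shown that $r^{qs/2}\|W_s\|_g^q$ is a submartingale. Also, $Y_s=\psi^\top W_s$ is a martingale.

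**Step 4: A rare event.** Let $\tau$ be the first $s$ with $\|W_s\|>u$, and let $\mathcal E=\{\tau\le t\}$. Since $\mathbb E\|W_s\|_1=\|\psi\|_1\le\sqrt n$,
$$
\mathbb P(\mathcal E)\le t\sqrt n/u\le t^{-57}.
$$
On $\mathcal E$ we have $\|W_\tau\|\le\kappa u$. Optional stopping at $\min(\tau,t)$, together with (A.2), yields
$$
(8n)^{-q/2}\le r^{qt/2}(\sqrt Tu)^q+(\sqrt T\kappa u)^{q-1}\sqrt{8nT}\;\mathbb E[Y_\tau;\mathcal E].
$$
The first term on the right is at most half the left side, because $r^{qt/2}\le e^{-T/2}$. Using $u^{q-1}=t$ and $n\le Ct^2$, we obtain
$$
\mathbb E[Y_t;\mathcal E]=\mathbb E[Y_\tau;\mathcal E]\ge C^{-1}t^{-q-2-q/4}\ge t^{-4}.
$$

Now $Y_t\le\lambda_U^{-t}\sum_{x,y\in U}\psi(x)\psi(y)Z_t(x,y)$ and $\sum_{x,y}\psi(x)\psi(y)\le n$. Hence some $x,y\in U$ satisfy
$$
\mathbb E[Z_t(x,y);\mathcal E]\ge t^{-4}\lambda_U^t/n\ge t^{-7}\lambda^t .
$$
Let $\mathcal E^*$ be the independent copy of $\mathcal E$ obtained by reading the layers in the order $2t,2t-1,\dots,t+1$. By symmetry of the layers,
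$$
Z_{2t}(x,x)\ge(K_1\cdots K_t)(x,y)\,(K_{2t}\cdots K_{t+1})(x,y).
$$
Thus $\mathcal E_x=\mathcal E\cap\mathcal E^*$ satisfies (A.1). ∎

*Proof of Theorem 3.3.* Let $H$ be the set of exceptional edges. Split $\lambda^{-2t}Z_{2t}=X'+X''$, where $X''$ is diagonal, with entries $\lambda^{-2t}Z_{2t}(x,x)\mathbb 1_{\mathcal E_x}$ on $H$ and zero elsewhere. Both parts are nonnegative. By Cauchy–Schwarz and (A.1),
$$
\mathbb E\sqrt{X''(x,x)}\le t^{-57}. \tag{A.3}
$$

The matrix $\mathbb EX'$ is symmetric and nonnegative, so its norm is its largest eigenvalue. The eigenvalues of $\bar K/\lambda$ lie in $(0,1]$. For a unit vector $\phi$, we therefore have
$$
\phi^\top(\mathbb EX')\phi\le\phi^\top(\bar K/\lambda)\phi-t^{-14}\|\Pi_H\phi\|^2 .
$$
Lemma A.2, applied to the complement of $H$, bounds the first term by $\min\{1,\;1-1/t+3\|\Pi_H\phi\|\}$. Considering separately $\|\Pi_H\phi\|\le1/(6t)$ and $\|\Pi_H\phi\|>1/(6t)$ gives
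$$
\|\mathbb EX'\|\le1-t^{-17}.
$$

Put $\eta=t^{-17}/4$ and $w_j=\max_x\sum_y\sqrt{(\mathbb EX')^j(x,y)}$. Each entry under the root is at most $e^{-4\eta j}$. By (2.3), it is also at most $\kappa^{2tj}e^{-\sigma d(x,y)}$. Use the first bound for $d(x,y)\le Ctj$ and the second beyond that distance. This gives $w_j\le C(1+tj)^2e^{-2\eta j}$, and hence
$$
\Sigma:=\sum_{j\ge0}w_je^{\eta j}\le Ct^2\eta^{-3}\le Ct^{53}.
$$

Expand a product of $m$ independent copies of $X'+X''$ according to the positions of the factors $X''$ and their diagonal indices. Apply subadditivity of the square root, then independence, then Jensen's inequality on each run of factors $X'$. With (A.3), we get
$$
\mathbb E\sqrt{\lambda^{-2tm}\mathbf 1^\top Z_{2tm}\mathbf 1}\le N\sum_{i=0}^m\ \sum_{j_0+\dots+j_i=m-i}t^{-57i}w_{j_0}\cdots w_{j_i}\le Ne^{-\eta m}\Sigma\sum_{i\ge0}(e^\eta t^{-57}\Sigma)^i .
$$
The last series converges for large $C_0$. By Jensen's inequality for the logarithm,
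$$
\gamma\le\log\lambda-\eta/t=\log\lambda-t^{-18}/4 .
$$
Finally, $t^{-18}/4\ge e^{-C/p}$. ∎

## Appendix B. Proof of Proposition 4.3

Let $\eta>0$ be sufficiently small in terms of $c_\alpha$ and $\beta$. We prove the proposition with $C\eta$ in place of $\varepsilon_1$.

**Step 1: Limiting the steps within a layer.** Let $\langle\cdot\rangle_L$ denote the weighted average over the walks counted by $\mathbf 1^\top Z_L\mathbf 1$. Let $x_\ell$ be the position of the walk after layer $\ell$, and let $r_\ell$ be its number of steps in that layer. Since $\mathbf 1^\top Z_L\mathbf 1\ge N$, Jensen's inequality and (2.2) give
$$
\exp\Big(\sigma\Big\langle\sum_\ell r_\ell\Big\rangle_L\Big)\le\Big\langle e^{\sigma\sum_\ell r_\ell}\Big\rangle_L\le\kappa^L. \tag{B.1}
$$

Put $K_\ell^{[J]}=\sum_{r=0}^JA_\ell^r$ and $Z_n^{[J]}=K_1^{[J]}\cdots K_n^{[J]}$. By Section 4.1, as $\ell$ and $L-\ell$ tend to infinity, the averaged law of $x_\ell$ tends to $\pi$. Likewise,
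$$
\mathbb E\langle\mathbb 1_{r_\ell>J}\rangle_L\longrightarrow\chi(J):=\mathbb E\,\frac{a_0^\top(K_1-K_1^{[J]})b_1}{a_0^\top K_1b_1}.
$$
By (B.1) and Fatou's lemma, $\sum_J\chi(J)\le(\log\kappa)/\sigma$.

The series $\sum1/(J\log J)$ diverges. Given $J_0$, we can therefore find $J\ge J_0$, bounded in terms of $J_0,\eta,c_\alpha,\beta$, with $\chi(J)J\log J\le\eta^4$. Set
$$
n=\lceil\eta^{-3}J\log J\rceil,\qquad R=nJ .
$$
Then $n\chi(J)\le2\eta$. We take $J_0$ sufficiently large in terms of $\eta,c_\alpha,\beta$. In particular, $n\le J^2$ and $|B(x)|\le J^7$ for all $x$.

**Step 2: Concentration.** In this step we work in a fixed subsystem $B=B(x)$ with its own metric $d^B$, and omit the superscript on matrices. Put $w_y(v)=e^{-\sigma d^B(v,y)}$. By (2.2), $K_*w_y\le\kappa w_y$. Define
$$
f_{y,y'}=\log\big(w_y^\top Z_n^{[J]}w_{y'}\big).
$$
We claim that each $f=f_{y,y'}$ satisfies
$$
\log\mathbb Ee^{\theta(f-\mathbb Ef)}\le C\theta^2Jn\qquad\text{for }|\theta|\le1/(CJ). \tag{B.2}
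$$

For nonzero $v\ge0$, let $\Phi_j(v)=\mathbb E\log(v^\top Z_j^{[J]}w_{y'})$. For a fresh truncated layer $K^{[J]}$, put $Y=\Phi_j(K^{[J]}v)-\Phi_j(v)\ge0$. The additional layer may equally be placed at the end of the product, so
$$
\mathbb EY=\Phi_{j+1}(v)-\Phi_j(v)\le\log\kappa. \tag{B.3}
$$

Fix a vector $b>0$. The variable $v^\top(I+A_1)b$ is at most $v^\top(I+A)b$, and its mean is at least a quarter of this bound. It is therefore at least an eighth of the bound with probability at least $1/8$. Since $K^{[J]}\ge I$, we obtain
$$
\mathbb E\log\frac{v^\top K^{[J]}b}{v^\top b}\ge\frac18\Big(\log\frac{v^\top(I+A)b}{v^\top b}-\log8\Big).
$$
Average over an independent $b=Z_j^{[J]}w_{y'}$ and use (B.3). This gives $\Phi_j((I+A)v)-\Phi_j(v)\le C$ for every $v$. As $K^{[J]}\le(I+A)^J$, it follows that $0\le Y\le CJ$, and then $\mathbb EY^2\le CJ$ by (B.3).

When the layers are revealed in order, every martingale increment of $f$ has the form $Y-\mathbb EY$. Applying $e^s\le1+s+s^2$ for $|s|\le1$ to each increment proves (B.2).

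By (B.2) and the choice of $n$,
$$
\mathbb P(|f-\mathbb Ef|>\eta n)\le2e^{-\eta^2n/(CJ)}\le J^{-20}. \tag{B.4}
$$
Define $m(x)=\max_{y,y'\in B(x)}\mathbb Ef_{y,y'}$. We have $0\le m(x)\le n(\log\kappa+1)$.

**Step 3: The upper bound on $\gamma$.** In the whole network, define
$$
\widehat Z(x,y)=e^{-m(x)}Z_n^{[J]}(x,y)+\kappa^{-n}\big(Z_n-Z_n^{[J]}\big)(x,y).
$$
Walks counted by $Z_n^{[J]}(x,y)$ stay in $B(x)$. Hence this entry vanishes for $y\notin B(x)$, and is at most $e^{f_{x,y}}$ otherwise.

Take $\theta=\eta/J$, so that $\theta\eta n\ge7\log J$. By (B.2) and (2.3),
$$
\mathbb E\sum_y\widehat Z(x,y)^\theta\le J^7e^{C\theta\eta n}+\sum_ye^{-\theta\sigma d(x,y)}\le e^{C\theta\eta n},
$$
because the last sum is at most $C\theta^{-2}\le J^7$. For $j$ consecutive blocks of $n$ layers, subadditivity of the $\theta$th power gives
$$
\mathbb E\log\mathbf 1^\top\widehat Z_1\cdots\widehat Z_j\mathbf 1\le\theta^{-1}\log N+C\eta nj .
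$$

Call a block *bad* for a walk if the walk takes more than $J$ steps in one of its layers. Jensen's inequality and $m\ge0$ give
$$
\log\frac{\mathbf 1^\top\widehat Z_1\cdots\widehat Z_j\mathbf 1}{\mathbf 1^\top Z_{jn}\mathbf 1}\ge-\Big\langle\sum_{i=0}^{j-1}m(x_{in})+n\log\kappa\cdot\#\{\text{bad blocks}\}\Big\rangle_{jn}.
$$
By Step 1, the expected fraction of bad blocks is asymptotically at most $n\chi(J)\le2\eta$. Take expectations, divide by $jn$, and let $j\to\infty$. We obtain
$$
\gamma\le\sum_x\pi(x)\frac{m(x)}n+C\eta. \tag{B.5}
$$

**Step 4: Attaining the local rate.** Work again in $B=B(x)$. Write $m=m(x)$, and let $y,y'$ attain this maximum. By (B.4), with probability at least $1-2J^{-6}$,
$$
Z_n^{[J]}(v,v')\le e^{m+\eta n}\ \text{ for all }v,v'\in B,\qquad f_{y,y'}\ge m-\eta n .
$$
On this event, one of the at most $J^{14}$ terms of $e^{f_{y,y'}}$ is at least $e^{m-2\eta n}$. Its indices $v,v'$ satisfy
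$$
Z_n^{[J]}(v,v')\ge e^{m-2\eta n},\qquad d^B(y,v)+d^B(v',y')\le h:=\lceil3\eta n/\sigma\rceil .
$$

Consider a given path of length at most $h$. In each fresh layer, a walk can take its next step along the path with probability at least $1/4$. By Chernoff's bound, it completes the path within $8h$ layers, except with probability $e^{-h/4}$.

Add $8h$ independent layers on each side of the block, to connect $y$ to $v$ and $v'$ to $y'$. With $n_1=n+16h\le(1+C\eta)n$, we conclude that
$$
Z_{n_1}^B(y,y')\ge\alpha^he^{m-2\eta n}\ge e^{m-C\eta n}
$$
with probability at least $1-\eta/2$. The matrix $Z_{n_1}^B$ has the same law as its transpose. With probability at least $1-\eta$, the bound therefore holds in both directions. Call such a block *good*.

Suppose first that $m-C\eta n>0$. Among $s$ layers, use the first $8R$ to walk from $x$ to $y$, and the last $8R$ to return. Both trips succeed with probability at least $1-\eta$, with total weight at least $\alpha^{2R}$.

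Divide the intermediate layers into blocks of length $n_1$. Move between $y$ and $y'$ in every good block, and wait in all other layers. Omit one good block if necessary, so as to finish at $y$. If either trip fails, use $Z_s^B(x,x)\ge1$ instead. Independence gives
$$
\mathbb E\log Z_s^B(x,x)\ge(1-\eta)^2\Big(\frac{s-16R}{n_1}-3\Big)(m-C\eta n)-CR .
$$
This is at least $s(m/n-C_3\eta)$ for all $s\ge s_0$, where $s_0$ depends only on $\eta,c_\alpha,\beta$. If $m-C\eta n\le0$, the same lower bound follows from $Z_s^B(x,x)\ge1$.

Set $\Gamma(x)=m(x)/n-C_3\eta$. Then (4.2) holds, and (B.5) gives (4.3). ∎
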